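# How Many Energies Does a Layer Need? The Exact Trade-off Between Gradient Steps and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded optimization describes a Transformer layer as a round of gradient steps on several energies. This description has required symmetric weights, and a wider representation is the usual remedy. We ask how the number of energies can be traded against the number of added channels, and we find the exact rate. For $n>k\ge3$, every layer with a contractive residual branch on $n$ tokens of width $d$ equals a round of $k$ gradient steps in width $d+e$ if and only if $ke\ge d$. With two energies the width must double. The lower bound assumes only Lipschitz gradients, and it gives ReLU layers that cannot be approximated at a prescribed smoothness constant. We also treat step sizes below the inverse smoothness constant. For small analytic branches and smooth intermediate states, the exact condition is then $k\ge3$ and $(k-1)ne+k\ge nd$.

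## 1 Introduction

A deep model is easier to reason about when its layers are iterations of an optimization algorithm. Yang, Huang and Wipf [1] brought the Transformer into this picture through *alternating inexact minimization* (AIM), in which a layer takes one gradient step on each of several energies in turn. Their construction produces symmetric weights. They leave asymmetry as an open challenge, noting that a wider representation can compensate for the restriction.

In [1], having several energies in one layer is a difficulty to overcome. It is also a resource, because a product of symmetric matrices need not be symmetric. Asymmetry can therefore be paid for with more energies or with more channels. We ask:

*How many energies, and how many extra channels, does AIM need in order to reproduce an arbitrary residual layer?*

The linear case gives no hint, since every square matrix is a product of two symmetric ones [2]. For nonlinear layers our contributions are as follows.

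- Section 3 unfolds every residual layer exactly, with $k\ge3$ energies and $\lceil d/k\rceil$ extra channels per token. Up to a scalar output gain, the energies can be strongly convex.
- Section 4 shows that this width is optimal once there are more than $k$ tokens.
- Section 5 finds the exact threshold for short steps and small analytic branches, at every context length. In long contexts, short steps cost exactly one more energy.

All proofs are in the appendix.

## 2 Layers Formed from Alternating Gradient Steps

### 2.1 Mathematical Formulation

Let $Y\in\mathbb R^{n\times d}$ hold $n$ tokens of width $d\ge2$. Its columns are called *channels*. A *residual layer* is a map $T=\mathrm{id}+V$ with $\mathrm{Lip}(V)<1$ in the Frobenius norm. On a ball of inputs, a Transformer block with arbitrary weights has this form once its residual branches are scaled down, and Kirszbraun's theorem extends $V$ to the whole space.

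We append $e\ge0$ channels. An *energy* is a function $E:\mathbb R^{n\times(d+e)}\to\mathbb R$ whose gradient has a finite Lipschitz constant $L(E)$. Absorbing the step size into $E$, we call $G=\mathrm{id}-\nabla E$ a *module*. The module is *short* if $L(E)<1$.

**Definition 2.1.** A $(k,e)$-*unfolding* of $T$ on a set $\Omega$ consists of modules $G_1,\dots,G_k$ such that
$$G_k\circ\cdots\circ G_1([Y,0])=[T(Y),0]\qquad\text{for all }Y\in\Omega. \tag{1}$$

The extra channels return to zero, so unfoldings can be stacked. Algorithm 1 of [1] has two modules. Their Algorithm 2 has three, since ReLU is the module of $\frac12|\min(w,0)|^2$.

We often flatten $Y$ to a vector $x$ and write
$$D=nd,\qquad m=ne,\qquad N=D+m,\qquad Jx=(x,0).$$
The *states* of an unfolding are $u_0(x)=Jx$ and $u_t=G_t\circ u_{t-1}$. An unfolding is *smooth* if its states are $C^\infty$, as they are whenever the energies are. Primes denote Jacobians. Consecutive states satisfy (Lemma A.3)
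$$u_{t-1}'^{\top}u_t'\ \text{ is symmetric almost everywhere.} \tag{2}$$

### 2.2 Related Work and Limitations

***Energy-Based Transformers.*** The models in [3,4,5] obtain energies by tying weights or changing the attention rule. Zimin, Polyanskiy and Rigollet [6] view a block as a splitting scheme for two energies. These works derive particular architectures and do not determine what a given number of energies can express.

***Symmetry Through Width.*** Symmetric weights can imitate general ones in a larger representation [7,8]. The closest nonlinear result is due to Azagra, Le Gruyer and Mudarra [9], who realize any Lipschitz map as a partial gradient in the doubled space. Our construction for $k=2$ is essentially theirs. Recent universality theorems for 1-Lipschitz networks [10,11] use proximal maps and concern approximation.

***Symmetry Through Composition.*** Ballantine [12] factored every matrix of positive determinant into five positive definite ones. Abdelgalil and Georgiou showed that compositions of optimal transport maps are dense in the identity component of the diffeomorphism group of a compact manifold [13]. They then used the Nash–Moser theorem to factor all diffeomorphisms near the identity into a fixed number of such maps [14]. These results add no dimensions. To our knowledge, the trade-off between factors and dimensions has not been determined before.

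### 2.3 Key Challenges

1. *Writing and erasing.* With only $e$ spare channels, the output has to overwrite the input. To reach $ke=d$, every module must write $e$ channels and erase $e$ others, while respecting (2) and losing no information.
2. *Rough energies.* Counting Taylor coefficients suggests a lower bound. It says nothing about ReLU energies, or about the Lipschitz smooth class used in [1].
3. *Short steps.* A short module is strongly monotone and cannot simply exchange channels. Condition (2) must then be solved as a nonlinear differential equation.

The next three sections take these in order.

## 3 Unfolding Arbitrary Residual Layers

### 3.1 Basic Construction via Channel Schedules

A *lane* consists of one extra channel and $p$ of the original channels. Write $x_j,y_j\in\mathbb R^n$ for the lane's channels of $Y$ and of $T(Y)$. Each $y_j$ may depend on all of $Y$. Listing the extra channel first, a lane with $p=3$ follows the schedule
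$$(0;x_1,x_2,x_3)\to(y_1;0,x_3,x_2)\to(x_3;y_2,y_1,0)\to(0;y_1,y_2,y_3). \tag{3}$$
Each step fills the empty position, empties another, and exchanges the remaining two. These operations are compatible with (2). The exchanges return every channel to its own position, so no step is spent on cleaning up. Similar schedules exist for all $p\ge3$.

**Theorem 3.1.** *Suppose that $k\ge3$ and $ke\ge d$, or that $k=2$ and $e\ge d$. For every $n$, each residual layer with $\mathrm{Lip}(V)\le\lambda<1$ has a $(k,e)$-unfolding on all of $\mathbb R^{n\times d}$, with*
$$L(E_t)\le336\,(1-\lambda)^{-2}.$$
*If the layer is equivariant under token permutations, the energies can be chosen permutation invariant.*

### 3.2 Extension to Strongly Convex Energies

The analysis in [1] assumes strong convexity. This costs only a scalar gain at the output.

**Proposition 3.2.** *Let $L(E_t)\le L$ for all $t$, where $L>0$, and put $c=(1+2L)^{-1}$. There are $cL$-strongly convex energies $\tilde E_t$, with $L(\tilde E_t)\le3cL$, whose modules satisfy*
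$$\tilde G_k\circ\cdots\circ\tilde G_1=c^k\,G_k\circ\cdots\circ G_1 .$$

Since $3cL<2$, each of these modules descends its own energy.

## 4 A Matching Lower Bound

### 4.1 General Bound via Rough Ridge Maps

Take orthonormal coordinates $x=(s,z)\in\mathbb R^r\times\mathbb R^{D-r}$ with $1\le r<D$. Call a Lipschitz map $\gamma:\mathbb R^r\to\mathbb R^D$ *rough* if there are a basis $a_1,\dots,a_D$ of $\mathbb R^D$ and indices $j_1,\dots,j_D$ with the following property. For every $l$ and in every nonempty open set, $\partial_{j_l}\gamma$ takes each of the values $0$ and $a_l$ on a set of positive measure.

**Theorem 4.1.** *Let $T(x)=x+\gamma(s)$, where $\gamma$ is rough and $\mathrm{Lip}(\gamma)<1$. Suppose that on some nonempty open set*
$$T=W_{\rm out}\circ G_k\circ\cdots\circ G_1\circ W_{\rm in},$$
*where the $G_t$ are modules on $\mathbb R^{D+m}$ and $W_{\rm in},W_{\rm out}$ are affine. Then*
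$$k(m+r)\ge D.$$
*If $k=2$, $r=1$ and the representation has the form (1), then $m\ge D-1$.*

The idea is to find a slice $s=s_0$ at which the $z$-derivatives of all states are continuous in $L^2$. There, (2) becomes a linear constraint on the jumps of the $s$-derivatives. Each module can enlarge the space of possible jumps by only $m+r$ dimensions.

### 4.2 Consequences for Transformer Layers

With $r=1$ the bound reads $n(d-ke)\le k$. For $n>k$ this forces $ke\ge d$, which gives our main result.

**Theorem 4.2.** *Let $n>k$. Every residual layer on $\mathbb R^{n\times d}$ has a $(k,e)$-unfolding if and only if*
$$k\ge3\ \text{ and }\ ke\ge d,\qquad\text{or}\qquad k=2\ \text{ and }\ e\ge d.$$
*In all other cases there is an equivariant counterexample with $\mathrm{Lip}(V)$ arbitrarily small.*

The obstruction is also visible in finite networks. Below, FFN is a ReLU network with one hidden layer, applied to each token, and $B$ is a positional bias.

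**Corollary 4.3.** *Fix $L<\infty$ and $0<\lambda<1$. If $k(ne+1)<nd$, there are $\delta>0$ and a layer*
$$T(Y)=Y+\mathrm{FFN}\big(\mathrm{softmax}(YW_aY^\top)Y+B\big),\qquad \mathrm{Lip}(T-\mathrm{id})\le\lambda,$$
*with the following property. For any $k$ modules with $L(E_t)\le L$, the first $d$ channels of $G_k\circ\cdots\circ G_1([Y,0])$ differ from $T(Y)$ by at least $\delta$ at some $Y\in[-1,1]^{n\times d}$.*

*If $k(e+1)<d$, the same holds for a layer $T(Y)=Y+\mathrm{FFN}(Y)$.*

**Remark 4.4.** The feed-forward sublayer alone therefore forces all but one of the $\lceil d/k\rceil$ extra channels, at every context length.

## 5 Short Steps within the Unfolding Paradigm

The descent guarantees of [1] require a step size of at most the inverse smoothness constant of the summed energy. We now ask what small steps can achieve.

An *analytic family* is a real-analytic map $(\varepsilon,x)\mapsto T_\varepsilon(x)$ from $\mathbb R\times\mathbb R^D$ to $\mathbb R^D$ with $T_0=\mathrm{id}$. An example is a pre-norm Transformer block whose residual branches are multiplied by $\varepsilon$. The block may have arbitrary multi-head softmax attention, GELU activations, and LayerNorm with a positive stabilizing constant.

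**Theorem 5.1.** *Let $\Omega$ be a closed ball centered at the origin, and consider the condition*
$$k\ge3\quad\text{and}\quad(k-1)ne+k\ge nd. \tag{4}$$

*(a) Suppose (4) holds. For every analytic family and every $\eta>0$, and for all sufficiently small $\varepsilon$, the layer $T_\varepsilon$ has a smooth $(k,e)$-unfolding on $\Omega$ with all $L(E_t)\le\eta$. If $(k-1)e\ge d$ and $T_\varepsilon$ is equivariant, the energies can be chosen permutation invariant.*

*(b) Suppose (4) fails. There is a polynomial map $V$ such that, for all sufficiently small $\varepsilon\ne0$, the layer $\mathrm{id}+\varepsilon V$ has no smooth $(k,e)$-unfolding on $\Omega$ by short modules.*

The proof of (a) perturbs a round of *linear* modules whose composition fixes every input. Perturbing a nontrivial round is also the strategy of [14]. To reach the exact count, we construct a round in which every extra coordinate serves $k-1$ original coordinates and every energy serves one more.

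**Remark 5.2.** For $n>k\ge3$, condition (4) becomes $(k-1)e\ge d$. Without shortness, the threshold for smooth unfoldings of the same layers is $ke\ge d$ (Appendix D.4). Short steps thus cost exactly one energy.

**Remark 5.3.** Apply Proposition 3.2 with $L=\eta\le1/(3k)$. The energies become strongly convex and their sum is 1-smooth. These are the convexity and step-size assumptions of [1, Theorem 4.1], now with $k$ energies. The required gain $(1+2\eta)^k$ tends to $1$ as $\eta\to0$.

## 6 A Worked Example

Schedule (3) can be checked by hand. Let $T$ be a smooth residual layer with $d=3$ and $e=1$. The triples $(y_1,x_2,x_3)$ and $(y_1,y_2,x_3)$ each determine $x$, so there are smooth maps with
$$y_1=R_1(x_1,x_2,x_3),\qquad y_2=R_2(y_1,x_2,x_3),\qquad y_3=R_3(y_1,y_2,x_3).$$
For $w=(w_0;w_1,w_2,w_3)$, put $E_t=\frac12|w|^2-\Phi_t$, where
$$\begin{aligned}
\Phi_1&=\langle w_0,R_1(w_1,w_2,w_3)\rangle+\langle w_2,w_3\rangle,\\
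\Phi_2&=\langle w_1,R_2(w_0,w_3,w_2)\rangle+\langle w_0,w_2\rangle,\\
\Phi_3&=\langle w_3,R_3(w_2,w_1,w_0)\rangle+\langle w_1,w_2\rangle .
\end{aligned}$$
At each step the derivative of $R_t$ is multiplied by the empty channel, so the maps $\nabla\Phi_t$ produce exactly (3). Theorem 3.1 produces the same states with globally Lipschitz gradients.

For $d=768$ and $n=1024$, the least values of $e$ are:

| Energies $k$ | 2 | 3 | 4 | 12 | 768 |
|---|---|---|---|---|---|
| Arbitrary steps (Theorem 4.2) | 768 | 256 | 192 | 64 | 1 |
| Short steps (Theorem 5.1) | impossible | 384 | 256 | 70 | 2 |

## 7 Conclusion

Energies and channels pay for asymmetry at the rate $ke=d$. Above this threshold every residual layer is an AIM round, so the explanatory value of an unfolding must come from the form of its energies. Below it, being an AIM round is itself a restriction on the model.

Our results have four limits.

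- The energies are built from the layer, and we do not claim that they are simple.
- The lower bounds concern Euclidean gradient steps. They do not cover state-dependent preconditioners, such as the one used in [1] to obtain the softmax normalizer.
- For $k\ge3$ and $n\le k$, Sections 3 and 4 determine the optimal width only to within one channel.
- We have not determined the short-step threshold for nonanalytic layers.

## Appendix A: Theory Background

For a function $h$ and two points $x,\hat x$, write $\Delta h=h(\hat x)-h(x)$.

**Theorem A.1** (Wells [15], Le Gruyer [16]; see [9, Theorem 1]). *Let $X\subset\mathbb R^N$, $F:X\to\mathbb R$, $g:X\to\mathbb R^N$ and $L>0$. Suppose that for all $a,b\in X$,*
$$F(b)-F(a)-\tfrac12\langle g(a)+g(b),b-a\rangle\le\tfrac L4|b-a|^2-\tfrac1{4L}|g(b)-g(a)|^2 .$$
*Then some energy with $L(E)\le L$ satisfies $E=F$ and $\nabla E=g$ on $X$.*

**Lemma A.2.** *Let $u,v:\Omega\to\mathbb R^N$, $F:\Omega\to\mathbb R$, $g=u-v$ and $M>0$. Suppose that for all $x,\hat x\in\Omega$,*
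$$|\Delta g|\le M|\Delta u|,\qquad|\Delta F-\langle g(x),\Delta u\rangle|\le M|\Delta u|^2 .$$
*Then $v=G\circ u$ for a module with $L(E)\le7M$. If $\Omega$ is permutation invariant and $u,v$ are equivariant, $E$ can be chosen invariant.*

*Proof.* The hypotheses make $F$ and $g$ well-defined functions on $X=u(\Omega)$. With $L=7M$, the left side in Theorem A.1 is at most $\frac32M|\Delta u|^2$ and the right side is at least $\frac{12}7M|\Delta u|^2$. In the equivariant case, averaging $E$ over permutations preserves both the bound on $L(E)$ and the identity $\nabla E\circ u=g$. ∎

**Lemma A.3.** *Let $u$ be Lipschitz on an open set and let $v=G\circ u$ for a module $G$. Then $f=\frac12|u|^2-E\circ u$ satisfies $\nabla f=u'^\top v$, and $u'^\top v'$ is symmetric, almost everywhere.*

*Proof.* The first claim is the chain rule. For the second, the distributional identity
$$\partial_j\langle v,\partial_iu\rangle-\partial_i\langle v,\partial_ju\rangle=\langle\partial_jv,\partial_iu\rangle-\langle\partial_iv,\partial_ju\rangle$$
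holds for smooth $u$ and Lipschitz $v$. Mollifying $u$ with $v$ fixed extends it to Lipschitz $u$. Its left side is $\partial_j\partial_if-\partial_i\partial_jf=0$. ∎

## Appendix B: Proofs of Section 3 Results

### B.1 The Proof of Theorem 3.1

Distribute the $d$ channels among $e$ lanes, with at most $k$ in each, or at most one if $k=2$. Put $\kappa=(1-\lambda)/2$ and $\tilde x_2=x_2+\kappa x_1$. For $p=1$ and $p=2$, use
$$(0;x_1)\to(y_1;0)\to(0;y_1),$$
$$(0;x_1,x_2)\to(\tilde x_2;0,x_2)\to(\tilde x_2;y_1,0)\to(0;y_1,y_2).$$
For $p=3$, use (3). For $p=4$ and $p=5$, use the following schedules.

| $t$ | $p=4$ | $p=5$ |
|---|---|---|
| 0 | $(0;x_1,x_2,x_3,x_4)$ | $(0;x_1,x_2,x_3,x_4,x_5)$ |
| 1 | $(y_1;0,x_4,x_3,x_2)$ | $(y_1;0,x_2,x_3,x_5,x_4)$ |
| 2 | $(y_1;y_2,x_3,x_4,0)$ | $(x_4;y_2,0,x_3,x_5,y_1)$ |
| 3 | $(x_3;y_2,y_1,0,y_4)$ | $(x_4;y_2,y_3,0,x_5,y_1)$ |
| 4 | $(0;y_1,y_2,y_3,y_4)$ | $(x_4;y_2,y_1,y_5,0,y_3)$ |
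| 5 | | $(0;y_1,y_2,y_3,y_4,y_5)$ |

Write any $p\ge6$ as a sum of 3s, 4s and 5s, and run the corresponding schedules one after another. Run all lanes in parallel, leaving finished lanes unchanged. After $k$ steps this defines states $u_t(x)=U_t(x,T(x))$, with $U_t$ linear, $u_0=Jx$ and $u_k=JT(x)$.

*Symmetry.* Consider one step, and in each position pair the old entry with the new one. By inspection, each pair contains a zero, or has the form $(a,a)$, or is one of two mirrored pairs $(a,b),(b,a)$. Hence $U_{t-1}^\top U_t$ is symmetric.

*No loss of information.* Each state contains, for every original channel $j$, one of $x_j$, $y_j$ or $\tilde x_j$. The only exception is $(\tilde x_2;0,x_2)$, from which we recover $x_1=(\tilde x_2-x_2)/\kappa$ and $x_2$. Collecting these channels in order gives a map $H(x)$ with $|\Delta H|\le2\kappa^{-1}|\Delta u_t|$.

The map $H-\mathrm{id}$ consists of channels of $V$ and of $\kappa$ times distinct channels of $x$. So $\mathrm{Lip}(H-\mathrm{id})\le\lambda+\kappa=1-\kappa$, and $|\Delta H|\ge\kappa|\Delta x|$. Moreover, no entry is repeated within a state, so $|\Delta u_t|^2\le(1+4+2)|\Delta x|^2$. Therefore
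$$\tfrac12\kappa^2|\Delta x|\le|\Delta u_t|\le3|\Delta x| .$$

*The energies.* Put $u=u_{t-1}$, $g=u_{t-1}-u_t$ and $F=\frac12\langle u,g\rangle$. Symmetry gives $\langle u(x),\Delta g\rangle=\langle g(x),\Delta u\rangle$, so
$$\Delta F-\langle g(x),\Delta u\rangle=\tfrac12\langle\Delta u,\Delta g\rangle .$$
Also $|\Delta g|\le6|\Delta x|\le12\kappa^{-2}|\Delta u|$. Lemma A.2 applies with $M=48(1-\lambda)^{-2}$. The states are equivariant whenever $T$ is, which gives the last claim. ∎

### B.2 The Proof of Proposition 3.2

Set
$$\tilde E_t(w)=\tfrac{1-c}2|w|^2+c^{2t-1}E_t(c^{1-t}w).$$
Its module is $\tilde G_t(w)=c^tG_t(c^{1-t}w)$, so the composition telescopes. The quadratic term has curvature $1-c=2cL$, and the other term has a $cL$-Lipschitz gradient. ∎

## Appendix C: Proofs of Section 4 Results

### C.1 The Proof of Theorem 4.1

Restrict to a bounded open box $S\times Q$ in the coordinates $(s,z)$. Put $u_0=W_{\rm in}$ and $u_t=G_t\circ u_{t-1}$. Each $u_t$ is Lipschitz. Since $T$ is bi-Lipschitz and is a Lipschitz function of $u_t$, each $u_t$ is bi-Lipschitz as well. Hence, for every $s$, the matrix $Z_t(s,z)=\partial_zu_t(s,z)$ exists and has rank $D-r$ for almost every $z$.

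*Step 1: a slice of continuity.* We use continuity points of gradients, a device from the theory of differential inclusions [17]. The map
$$s\mapsto Z(s,\cdot)=(Z_0,\dots,Z_k)(s,\cdot)\in L^2(Q)$$
is bounded. It is weakly continuous, because $u_t(s,\cdot)$ depends continuously on $s$ in the uniform norm. Its norm is thus lower semicontinuous, and by Baire's theorem the norm is continuous at some $s_0\in S$. Weak convergence together with convergence of norms gives
$$Z(s,\cdot)\to Z(s_0,\cdot)\ \text{ in }L^2(Q)\quad\text{as }s\to s_0 .$$

*Step 2: jumps.* By Lemma A.3 and Fubini's theorem, almost every $s$ has the following property. For almost every $z$, all states are differentiable at $(s,z)$ and
$$Z_{t-1}^\top\,\partial_{s_j}u_t=Z_t^\top\,\partial_{s_j}u_{t-1}\qquad\text{for all }t,j. \tag{5}$$
For each $l$, roughness provides two sequences of such $s$ tending to $s_0$, with $\partial_{j_l}\gamma=a_l$ along the first and $\partial_{j_l}\gamma=0$ along the second. Pass to subsequences along which $Z(s,z)\to Z(s_0,z)$ for almost every $z$.

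Only countably many null sets have been excluded. Fix $z$ outside all of them, such that the matrices $Z_t:=Z_t(s_0,z)$ have full rank. Pass to further subsequences along which the bounded vectors $\partial_{s_{j_l}}u_t(s,z)$ converge. Let $b_t^l$ be the limit along the first sequence minus the limit along the second. By (5), and since $u_0$ is affine, $b=b^l$ satisfies
$$b_0=0,\qquad Z_{t-1}^\top b_t=Z_t^\top b_{t-1}\quad(1\le t\le k). \tag{6}$$
In addition, $W_{\rm out}'b_k^l=a_l$.

*Step 3: counting.* The kernel of $Z_{t-1}^\top$ has dimension $N-(D-r)=m+r$. Solving (6) successively shows that its solution space has dimension at most $k(m+r)$. The $D$ solutions $b^l$ are independent, because the $a_l$ are. Hence $D\le k(m+r)$.

*Two modules.* Suppose $k=2$, $r=1$ and (1) holds. Then $Z_2=Z_0$, because $\gamma$ does not depend on $z$. So (6) gives
$$Z_1^\top b_2^l=Z_2^\top b_1^l=Z_0^\top b_1^l=0 .$$
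Since $b_2^l=(a_l,0)$, the first $D$ rows of $Z_1$ vanish. As $Z_1$ has rank $D-1$, it follows that $m\ge D-1$. ∎

### C.2 The Proof of Theorem 4.2

Sufficiency is Theorem 3.1.

For necessity, partition $\mathbb R$ into Borel sets $A_0,\dots,A_D$, each of which meets every interval in positive measure. To do so, enumerate the rational intervals. In each, choose $D+1$ disjoint compact nowhere dense sets of positive measure that avoid all earlier choices, and assign one to each $A_l$. Assign the remainder of $\mathbb R$ to $A_0$. With $\mathbf e_l$ the standard basis,
$$\gamma(s)=\lambda\sum_{l=1}^D\mathbf e_l\int_0^s\mathbf 1_{A_l} \tag{7}$$
is rough and $\lambda$-Lipschitz. Take $s=n^{-1/2}\sum_iY_{i1}$.

If $x+\gamma(s)$ has a $(k,e)$-unfolding on an open set, Theorem 4.1 gives $n(d-ke)\le k<n$, so $ke\ge d$. For $k=2$ it gives $n(d-e)\le1$, so $e\ge d$.

To make the example equivariant, choose a configuration with distinct rows. Multiply $\gamma(s)$ by a smooth compactly supported cutoff that equals one near this configuration and whose permuted supports are pairwise disjoint. Extend by equivariance and decrease $\lambda$ as needed. Theorem 4.1 is local, so it still applies.

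Finally, if $k=1$, then (2) forces $T'$ to be symmetric. This fails for $T(Y)=Y+YA$ with $A\neq0$ small and skew-symmetric. ∎

### C.3 The Proof of Corollary 4.3

We first write a layer $T$ excluded by Theorem 4.1 as a uniform limit, on the cube, of layers $T^{(j)}$ of the stated form.

For the first claim, use (7) with $\lambda/(2\sqrt n)$ in place of $\lambda$. Let $\gamma^{(j)}$ be piecewise linear interpolants converging to $\gamma$ on $[-\sqrt n,\sqrt n]$, with rows $\gamma^{(j)}_i$. Take $W_a=0$, so that attention returns the mean token, and let row $i$ of $B$ be $(3i,0,\dots,0)$. Define
$$g(3i+\tau)=\gamma_i^{(j)}(\sqrt n\,\tau)\qquad(|\tau|\le1,\ 1\le i\le n).$$
Extend $g$ linearly between these intervals and by constants outside them. Then $g$ is $\lambda$-Lipschitz and piecewise linear. Applied to the first coordinate of a token, it is a ReLU network with one hidden layer. The resulting residual branch is $\lambda$-Lipschitz.

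For the second claim, let $g:\mathbb R\to\mathbb R^d$ be given by (7) with $d$ in place of $D$, and let row $i$ of $V(Y)$ be $g(Y_{i1})$. This map is rough with $r=n$, so Theorem 4.1 requires $k(ne+n)\ge nd$. Piecewise linear interpolants of $g$ give the layers $T^{(j)}$.

Suppose the corollary fails. Then for each $j$ there are modules with $L(E_t)\le L$ that approximate $T^{(j)}$ within $1/j$. Replace $G_t$ by
$$w\mapsto G_t(w+u_{t-1}(0))-u_t(0).$$
These are modules with the same constants, and they fix the origin. Since $T(0)=0$, the first $d$ channels of their compositions still converge to $T$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to modules that represent $T$ exactly on the cube. This contradicts Theorem 4.1. ∎

## Appendix D: Proofs of Section 5 Results

### D.1 A Nondegenerate Linear Round

Let $k\ge3$. A *loop* is a sequence of matrices $U_0,\dots,U_k$ with $U_0=U_k=J$ and every $U_{t-1}^\top U_t$ symmetric. For any sequence $U$, define
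$$(\mathcal M_Uw)_t=U_{t-1}^\top w_t-U_t^\top w_{t-1}\quad(1\le t\le k),\qquad\text{where }w_0=w_k=0 .$$

Choose positive numbers $\alpha_{it}$ close to $1$, for $1\le i\le k$ and $0\le t\le k$, with $\alpha_{i0}=\alpha_{ik}=1$. We require that the $k\times k$ matrix
$$\Gamma_{it}=(\alpha_{i,t-1}\alpha_{it})^{-1}\qquad(1\le i,t\le k)$$
be invertible and that the ratios $\Gamma_{i2}/\Gamma_{i3}=\alpha_{i3}/\alpha_{i1}$ be distinct. Generic choices work. Indeed, for $k\ge3$ the entries of a row are distinct Laurent monomials in that row's variables, so $\det\Gamma$ is not identically zero.

Multiplying by $\Gamma_{it}$ and telescoping shows that the scalar system
$$\alpha_{i,t-1}w_t-\alpha_{it}w_{t-1}=h_t,\quad w_0=w_k=0,\qquad\text{is solvable iff }\ \sum_t\Gamma_{it}h_t=0. \tag{8}$$

**Lemma D.1.** *For $1\le p\le k-1$ there are loops of $(p+1)\times p$ matrices, arbitrarily close to the constant loop, for which $\mathcal M_U$ is onto $\mathbb R^{kp}$.*

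*Proof.* We look for
$$U_t=\begin{pmatrix}M_t\\ \delta z_t^\top\end{pmatrix},\qquad M_0=M_k=I,\quad z_0=z_k=0 .$$
At $\delta=0$, take $M_t=\mathrm{diag}(\alpha_{1t},\dots,\alpha_{pt})$. For $i<j$, the derivative of the $(i,j)$ entry of $M_{t-1}^\top M_t-M_t^\top M_{t-1}$ in a direction $X$ is
$$(\alpha_{i,t-1}X_{t,ij}-\alpha_{it}X_{t-1,ij})-(\alpha_{j,t-1}X_{t,ji}-\alpha_{jt}X_{t-1,ji}).$$
By (8), the two brackets range independently over two distinct hyperplanes of $\mathbb R^k$. Different pairs $i<j$ use different variables, so the derivative is onto. For any fixed $z$, the implicit function theorem therefore gives loops for all small $\delta$, with $M_t$ continuous in $\delta$.

For $\delta\ne0$, a vector $(\xi_1,\dots,\xi_k)$ annihilates the range of $\mathcal M_U$ exactly when
$$M_{t-1}\xi_t=M_{t+1}\xi_{t+1},\qquad z_{t-1}^\top\xi_t=z_{t+1}^\top\xi_{t+1}\qquad(1\le t<k).$$
Injectivity is an open condition. It thus suffices to choose $z$ so that this system has only the zero solution when the $M_t$ are the diagonal matrices above. In that case the first equations give $\xi_{t,i}=\mu_i\Gamma_{it}$. The second equations become $\sum_i\mu_iv_i=0$, where $v_i\in\mathbb R^{k-1}$ has entries
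$$(v_i)_t=\Gamma_{it}z_{t-1,i}-\Gamma_{i,t+1}z_{t+1,i}.$$
We need the $v_i$ to be independent. Each $v_i$ is the image of the free vector $(z_{t,i})_{t=1}^{k-1}$ under a skew-symmetric tridiagonal matrix with nonzero off-diagonal entries.

If $k$ is odd, these matrices are invertible, so the $v_i$ can be chosen arbitrarily.

If $k$ is even, the kernel of the $i$-th matrix is spanned by $(1,0,\Gamma_{i2}/\Gamma_{i3},\dots)$. The ranges are therefore distinct hyperplanes $H_i$, of dimension $k-2$. Up to $k-2$ independent vectors $v_i\in H_i$ can be chosen one at a time. If $p=k-1$, start with $v_1\notin H_p$. Then $v_1,\dots,v_{p-1}$ span a hyperplane other than $H_p$, and we choose $v_p\in H_p$ outside it. ∎

Now assume (4), that is, $D\le(k-1)m+k$. Assign at most $k-1$ original coordinates to each of the $m$ extra coordinates, leaving $q\le k$ unassigned. Label the unassigned coordinates $x_1,\dots,x_q$. Let $U$ be the direct sum of the loops from Lemma D.1 and the scalar loops $(\alpha_{it})_t$ for $i\le q$. An unused extra coordinate contributes a zero row. By (8),
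$$\mathrm{range}\,\mathcal M_U=\Big\{h:\ \sum_t\Gamma_{it}h_{t,i}=0\ \text{ for all }i\le q\Big\}. \tag{9}$$

### D.2 The Linearized Equation

We use weighted norms in the manner of Nagumo [19]. For $\Lambda\ge1$, put
$$|\zeta|_*=|\mathrm{Re}\,\zeta|+\Lambda|\mathrm{Im}\,\zeta|,\qquad \mathcal O_\rho=\Big\{x\in\mathbb C^D:\sum_j|x_j|_*<\rho\Big\}.$$
Choose $R$ with $\Omega\subset\mathcal O_R$. Then choose $\Lambda$ so large that, for small $\varepsilon$, the family $T_\varepsilon$ extends holomorphically to a fixed neighborhood of $\overline{\mathcal O}_{R+2}$.

For $\rho\le R+2$, let $\tau(x)=\rho-\sum_j|x_j|_*$ and
$$\|h\|_\rho=\sup_{\mathcal O_\rho}\tau^2|h|.$$
The holomorphic maps that are real at real points and have finite norm form a Banach space. Transposes below involve no complex conjugation.

**Lemma D.2.** *There are $\beta,C_0>0$, independent of $\rho$, with the following property. Suppose the $u_t$ are holomorphic and $|u_t'-U_t|\le\beta$ on $\mathcal O_\rho$ for all $t$. Then for every $h$ of finite norm the system*
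$$(\mathcal M_{u'}w)_t-\nabla\phi_t=h_t\qquad(1\le t\le k)$$
*has a holomorphic solution, real at real points, with $\|w\|_\rho\le C_0\|h\|_\rho$.*

*Proof.* For a scalar function $g$, define
$$I_ig(x)=\int_0^1g(x_1,\dots,\theta x_i,\dots,x_D)\,x_i\,d\theta .$$
Then $\partial_iI_ig=g$, and
$$|I_ig(x)|\le\|g\|_\rho\int_0^1\frac{|x_i|_*\,d\theta}{(\tau(x)+(1-\theta)|x_i|_*)^2}\le\frac{\|g\|_\rho}{\tau(x)}.$$
On the disc of radius $\tau(x)/(4\Lambda)$ about $x$ in any one coordinate, we have $\tau\ge\tau(x)/2$. Cauchy's estimate therefore gives $\|\partial_jI_ig\|_\rho\le8\Lambda\|g\|_\rho$.

First suppose $u'=U$. Put $\psi_i=-I_i\sum_t\Gamma_{it}h_{t,i}$ for $i\le q$, put $\psi_i=0$ for $q<i\le k$, and let $\phi=\Gamma^{-1}\psi$. By (9), $h+\nabla\phi$ lies pointwise in the range of $\mathcal M_U$. Using the pseudoinverse, set $w=\mathcal M_U^+(h+\nabla\phi)$. The map $h\mapsto w(h)$ is linear and bounded, uniformly in $\rho$.

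For general $u$, the same pair $(w,\phi)$ solves the system with right side $h+(\mathcal M_{u'}-\mathcal M_U)w(h)$. For small $\beta$, this operator is within $\frac12$ of the identity, and a Neumann series inverts it. ∎

### D.3 The Proof of Theorem 5.1(a)

We solve
$$u_{t-1}'^\top u_t=\nabla f_t\qquad(1\le t\le k) \tag{10}$$
by Newton's method, keeping $u_0=Jx$ and $u_k=JT_\varepsilon(x)$ fixed. Start from $u_t=U_tx$ for $0<t<k$ and $f_t=\frac12x^\top U_{t-1}^\top U_tx$.

Let $\mathcal E_t=u_{t-1}'^\top u_t-\nabla f_t$ be the error. Apply Lemma D.2 with $h=-\mathcal E$, and update simultaneously
$$u_t\leftarrow u_t+w_t,\qquad f_t\leftarrow f_t+\phi_t+w_{t-1}^\top u_t .$$
The last term removes the derivative of $w$ from the linear part, as in Nash's treatment of isometric embeddings [18]. The new error is
$$\mathcal E_t+(\mathcal M_{u'}w)_t-\nabla\phi_t+w_{t-1}'^\top w_t=w_{t-1}'^\top w_t .$$

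Perform iteration $j\ge0$ on $\mathcal O_{\rho_j}$, where $\rho_j=R+1+2^{-j}$, and let $\sigma_j$ be the supremum of the error there. On $\mathcal O_{\rho_{j+1}}$ the weight satisfies $\tau\ge2^{-j-1}$. Lemma D.2 and Cauchy's estimate give a constant $C_1$, independent of $j$ and $\varepsilon$, such that
$$|w|+|w'|\le C_18^j\sigma_j\ \text{ on }\mathcal O_{\rho_{j+1}},\qquad\sigma_{j+1}\le C_1^2\,64^j\sigma_j^2 .$$

Both $\sigma_0$ and $\sup|u_k'-J|$ are $O(|\varepsilon|)$. Take $\varepsilon$ so small that $64C_1^2\sigma_0\le1$, $2C_1\sigma_0\le\beta$ and $\sup|u_k'-J|\le\beta$. By induction, $\sigma_j\le64^{-j}\sigma_0$ and the total change in each $u_t'$ is at most $2C_1\sigma_0$. So Lemma D.2 applies at every iteration.

The $u_t$, $u_t'$ and $\nabla f_t$ converge uniformly on the convex set $\mathcal O_{R+1}$. After normalizing $f_t(0)=0$, the limits solve (10).

Fix $0<\theta\le\frac12$. By choosing first the loop and then $\varepsilon$, we ensure $|u_t'-J|\le\theta$ on $\Omega$, in operator norm. Put $u=u_{t-1}$, $g=u_{t-1}-u_t$ and $F=\frac12|u|^2-f_t$, so that $\nabla F=u'^\top g$. Since $\Omega$ is convex, $|\Delta u|\ge\frac12|\Delta x|$ and $|\Delta g|\le4\theta|\Delta u|$. Writing $x_a=x+a\Delta x$,
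$$|\Delta F-\langle g(x),\Delta u\rangle|=\Big|\int_0^1\langle g(x_a)-g(x),\,u'(x_a)\Delta x\rangle\,da\Big|\le6\theta|\Delta u|^2 .$$
Lemma A.2 gives modules with $L(E_t)\le42\theta$, and we take $\theta\le\eta/42$.

If $(k-1)e\ge d$, use the same assignment and the same loops inside every token, with $q=0$. Then $\phi=0$, and every operation above commutes with token permutations. The states are therefore equivariant when $T_\varepsilon$ is, and Lemma A.2 gives invariant energies. ∎

### D.4 The Proof of Theorem 5.1(b)

A short module satisfies $\langle\Delta u_{t-1},\Delta u_t\rangle\ge(1-L(E_t))|\Delta u_{t-1}|^2$. By induction and Lemma A.3, in a smooth unfolding every $u_t'$ has rank $D$ and every $u_{t-1}'^\top u_t'$ is symmetric positive definite. Moreover, (10) holds with smooth $f_t$.

*The case $k\le2$.* Adding a zero energy if necessary, assume $k=2$. Let $P$ consist of the first $D$ rows of $u_1'$. Both $P$ and $PT'$ are symmetric positive definite, so $T'=P^{-1}(PT')$ has real spectrum. This fails for $T=\mathrm{id}+\varepsilon V$ when $V\ne0$ is linear and skew-symmetric.

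*The case $\nu:=(k-1)m+k<D$.* We count Taylor coefficients, a method that goes back to Hilbert's discussion of his thirteenth problem. For each $t$, choose a set $S_t$ of $D$ rows of $u_{t-1}'(0)$ that form an invertible matrix. For $t=k$ we may choose the first $D$ rows, because $u_{k-1}'^\top JT'$ is positive definite.

Near the origin, (10) expresses the $S_t$-coordinates of $u_t$ rationally in terms of $u_{t-1}'$, $\nabla f_t$ and the other $m$ coordinates of $u_t$. For $t=k$, those other coordinates vanish. By induction, the degree-$\ell$ Taylor polynomial of $T$ at $0$ is a rational function of the degree-$(\ell+k)$ Taylor polynomials of $\nu$ scalar functions. This rational function depends only on the sets $S_t$.

For large $\ell$,
$$\nu\binom{D+\ell+k}{D}<D\binom{D+\ell}{D},$$
so the components of the rational function satisfy a nontrivial polynomial relation. Multiply these relations over the finitely many choices of the $S_t$. This gives a nonzero polynomial $\mathcal P$ that vanishes at the Taylor polynomial of every $T$ with such an unfolding.

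Choose $V$ of degree at most $\ell$ with $\mathcal P(\mathrm{id}+V)\ne0$. Then $\varepsilon\mapsto\mathcal P(\mathrm{id}+\varepsilon V)$ is a nonzero polynomial, so it does not vanish for small $\varepsilon\ne0$. ∎

*Justification of Remark 5.2.* Without shortness, each $u_t'(0)$ still has rank $D$ when $T'(0)$ is invertible, since $T$ is a Lipschitz function of $u_t$. We can no longer prescribe $S_k$, so the same count applies with $\nu=k(m+1)$. For $n>k$ this forces $ke\ge d$. Conversely, the states constructed in Appendix B.1 are smooth wherever $T$ is.
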